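# On Sharp Bounds for the Divergence Asymmetry of a Concave Receiver Operating Characteristic Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** For signal and noise densities with common support and a concave, TPP-asymmetric *ROC* curve, we find the best possible lower bound on the difference of the two Kullback-Leibler divergences in terms of the area $A$ between the curve and its mirror image. The bound is at least $\kappa A^3$, and the constant $\kappa=51.688\ldots$ is optimal. It needs neither smoothness nor the two side conditions in the ordering theorem of Bhattacharya and Hughes, and it has a counterpart for each power divergence of order above $1/2$. We also characterize TPP-asymmetry of concave curves by $\varphi$-divergences, and prove a large-sample converse for bounded, non-lattice log-likelihood ratios under two non-degeneracy conditions.

**Key words and phrases:** Asymmetry, Kullback-Leibler divergence, large deviations, power divergence, *ROC*, sharp inequality.

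**1. Introduction.** A diagnostic test calls a subject *signal* when its score exceeds a threshold, and *noise* otherwise. As the threshold moves, the false positive proportion (FPP) and the true positive proportion (TPP) trace the receiver operating characteristic (*ROC*) curve. Two tests with the same area under the curve may lean towards different sides of the unit square. We ask how much inequality between the two directed divergences of signal and noise is forced by a given amount of leaning.

Let the signal and noise scores have densities $f_1,f_2$, positive on the same set, and survival functions $S_1,S_2$. The *ROC* curve is $R(t)=S_1(S_2^{-1}(t))$. Its mirror image in the negative diagonal is $R^*(t)=1-R^{-1}(1-t)$, and its *asymmetry area* is
$$A=\int_0^1|R(t)-R^*(t)|\,dt .$$

We use rotated coordinates, as Kakwani and Podder [10] did for Lorenz curves. Put $u=S_1(x)+S_2(x)\in[0,2]$ and $h(u)=S_1(x)-S_2(x)$, and call $h$ the *profile* of $R$. The map $x\mapsto u$ carries $(f_1+f_2)\,dx$ to Lebesgue measure, and almost everywhere
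$$h'=\frac{f_1-f_2}{f_1+f_2},\qquad R'=\frac{f_1}{f_2}=\frac{1+h'}{1-h'} .\tag{1}$$
So $R$ is concave exactly when $h$ is. Every concave $h$ with $h(0)=h(2)=0$ and $|h'|<1$ that is continuous on $[0,2]$ is a profile: take the densities $\{1\pm h'(2-x)\}/2$ on $(0,2)$. Any score with mutually absolutely continuous signal and noise distributions fits this setting once ties are broken at random and $2-u$ is used as the scale.

Reflection replaces $h(u)$ by $h(2-u)$, and the change of coordinates doubles areas. Hence $A=\int_0^1|d(u)|\,du$, where
$$d(u)=h(u)-h(2-u),\qquad 0\le u\le1,$$
is the *gap* between the curve and its mirror image.

For a convex $\varphi\in C^2(0,\infty)$ with $\varphi(1)=0$, the $\varphi$-divergence is $D_\varphi(f_1|f_2)=\int f_2\,\varphi(f_1/f_2)\,dx\in[0,\infty]$. The choice $\varphi''(\ell)=\ell^{\nu-2}$ gives the power divergences
$$I_\nu(f_1|f_2)=\frac{\int f_1^\nu f_2^{1-\nu}dx-1}{\nu(\nu-1)},\qquad I_1(f_1|f_2)=I(f_1|f_2)=\int f_1\ln\frac{f_1}{f_2}\,dx .$$
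Here $I$ is the Kullback-Leibler divergence (KLD). For $\nu>0$, the Rényi divergence of order $\nu$ is an increasing function of $I_\nu$.

**2. Examples and motivation.** A curve is TPP-asymmetric if it lies above its mirror image until it meets the negative diagonal, and TNP-asymmetric if it lies below (Definition 1). Bhattacharya and Hughes [3, Theorem 5] give the ordering $I(f_1|f_2)\ge I(f_2|f_1)$ for a differentiable, concave, TPP-asymmetric curve under two further conditions. Their (P1) requires a finite slope at the origin. Their (P2) requires the curve to be well approximated by a straight line beyond the negative diagonal.

Table 1 lists four TPP-asymmetric curves. Curve (A), which comes from exponential scores with means 2 and 1, has infinite slope at the origin and no straight part, yet its KLDs are ordered. Curves (B) and (C) are binary tests. Curve (C) has a very small KLD difference, but the difference is not small relative to $A^3$. Curve (D) shows that concavity cannot be dropped.

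Table 1: TPP-asymmetric curves, with $\Delta=I(f_1|f_2)-I(f_2|f_1)$

| curve | concave | $I(f_1\vert f_2)$ | $I(f_2\vert f_1)$ | $A$ | $\Delta/A^3$ |
|---|---|---|---|---|---|
| (A) $R(t)=\sqrt t$ | yes | 0.30685 | 0.19315 | 0.06011 | 523 |
| (B) polygon, vertex $(0.1,0.5)$ | yes | 0.51083 | 0.36806 | 0.11429 | 95.6 |
| (C) polygon, vertex $(0.25,0.3)$ | yes | 0.00640 | 0.00616 | 0.01552 | 63.5 |
| (D) polygon, vertices $(\frac38,\frac58),(\frac34,\frac34)$ | no | 0.18194 | 0.22042 | 0.06250 | −158 |

Theorem 6 finds the least possible $\Delta$ for each $A$ among concave TPP-asymmetric curves. It shows that the infimum of $\Delta/A^3$ over these curves is $51.688\ldots$. The two statements are related as the exact bound of [7] is related to Pinsker's inequality.

Equality of the KLDs for symmetric curves is shown in [2], and binormal and bigamma curves are treated in [9]. The ordering for two-point distributions can be found in [4, Lemma 2.13]. Audenaert [1] bounds $\Delta$ from above using the total variation distance and the smallest probability. Sason and Verdú [16, Theorem 7] bound the ratio of the KLDs using the range of the likelihood ratio. Osaki [13] discusses what the sign of $\Delta$ can and cannot be taken to mean. We know of no earlier positive lower bound for $\Delta$ in terms of the asymmetry of the curve.

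Two ideas are borrowed. The integral representation of $\varphi$-divergences and its duality with the *ROC* curve, which underlie Lemma 1, are standard [11], [15], [16]. Theorem 8 is modelled on the result of Mu, Pomatto, Strack and Tamuz [12] that Rényi divergences generically decide whether one bounded experiment dominates another in large samples. Their result does not cover our case, because a curve and its mirror image always meet on the negative diagonal and neither dominates the other.

**3. Main results.** We begin with the definition of asymmetry. It is slightly wider than that of [3], which amounts to a strict inequality for all $0<u<1$.

**Definition 1.** An *ROC* curve is *symmetric* if $d\equiv0$. A curve that is not symmetric is *TPP-asymmetric* if $d\ge0$ on $[0,1]$, and *TNP-asymmetric* if $d\le0$ on $[0,1]$. $\square$

For $0\le s<1$, write $\ell=(1+s)/(1-s)$ and
$$H_\pm(s)=\int_0^2(\pm h'(u)-s)_+\,du,\qquad g=H_+-H_-,\qquad \omega_\varphi(s)=\frac{2\{\ell^3\varphi''(\ell)-\varphi''(1/\ell)\}}{(1+s)^3}.$$

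**Lemma 1.** Let $R$ be concave. (i) $d\ge0$ on $[0,1]$ if and only if $g\ge0$ on $[0,1)$. (ii) If $g\ge0$ and $\omega_\varphi\ge0$, or if both divergences are finite, then
$$D_\varphi(f_1|f_2)=D_\varphi(f_2|f_1)+\int_0^1g(s)\,\omega_\varphi(s)\,ds .\tag{2}$$

*Proof.* (i) By concavity, $H_+(s)=\max_u\{h(u)-su\}$ and $H_-(s)=\max_u\{h(2-u)-su\}$, with $u\in[0,2]$. Suppose $d\ge0$. Then $h(2-u)-su$ is at most $h(u)-su$ when $u\le1$, and at most $h(2-u)-s(2-u)$ when $u>1$. Thus $H_-\le H_+$.

Conversely, suppose $h(v)<h(2-v)$ for some $v\in(0,1)$. A supporting line of $h$ at $v$ then has slope $s\in(0,1)$, and $H_+(s)=h(v)-sv<h(2-v)-sv\le H_-(s)$.

(ii) By (1), $D_\varphi(f_1|f_2)=\int_0^2G(h')\,du$, where $G(s)=\frac{1-s}2\varphi\big(\frac{1+s}{1-s}\big)$. We have $G(0)=0$ and $G''(s)=2(1-s)^{-3}\varphi''\big(\frac{1+s}{1-s}\big)\ge0$. Taylor's formula, $\int_0^2h'\,du=0$ and Tonelli's theorem give
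$$D_\varphi(f_1|f_2)=\int_0^1\{H_+(s)G''(s)+H_-(s)G''(-s)\}\,ds .$$
Interchanging $f_1$ and $f_2$ interchanges $H_+$ and $H_-$. Since $G''(s)-G''(-s)=\omega_\varphi(s)$, (2) follows. $\square$

For the divergence $I_\nu$ we have $\omega_\varphi=\psi_\nu''$, where $\psi_\nu$ is the odd function defined by
$$\psi_\nu'(0)=2,\qquad \psi_\nu''(s)=4(1-s^2)^{-3/2}\sinh\{(2\nu-1)\operatorname{artanh}s\}.\tag{3}$$
In particular, $\psi_1(s)=\ln\{(1+s)/(1-s)\}$.

Call $\psi$ *admissible* if $\psi(s)=\sum_{j\ge0}k_js^{2j+1}$ on $(-\sigma,\sigma)$, where $\sigma\in\{1,\infty\}$, all $k_j\ge0$, $k_1>0$, and $\psi'(s)\to\infty$ as $s\uparrow\sigma$. By (3), $\psi_\nu$ is admissible with $\sigma=1$ for every $\nu>1/2$. The cubic $\frac23s^3$ is admissible with $\sigma=\infty$.

From here to Lemma 4, $\psi$ is a fixed admissible function. For a concave TPP-asymmetric curve put
$$J_\psi=\int_0^1g\,\psi''\,ds\in[0,\infty].$$
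By Taylor's formula, $J_\psi=\int_0^2\psi(h')\,du$ if $\psi$ is a polynomial or if $|h'|$ is bounded away from 1.

For $b,\ b+z\in(-\sigma,\sigma)$ define
$$B(z,b)=\psi(b+z)-\psi(b)-z\psi'(b)=z^2\int_0^1(1-\theta)\psi''(b+\theta z)\,d\theta .$$
Since $\psi''$ is increasing, $B$ is nondecreasing in $b$. The function $B_0(y)=B(-2y,y)=2\{y\psi'(y)-\psi(y)\}$ has derivative $2y\psi''(y)$, so it is nonnegative, nondecreasing and convex on $[0,\sigma)$. Writing $z_-=\max(-z,0)$, we obtain
$$B(z,b)\ge B_0(z_-/2)\ge0\qquad\text{whenever } b\ge z_-/2 .\tag{4}$$
The same reasoning gives (4) when $\psi$ is any monomial $s^{2j+1}$.

The next lemma bounds $J_\psi$ below by the integral of a nonnegative function. For $0<u<1$ put
$$b(u)=-h'(2-u),\qquad z(u)=d'(u),$$
so that $h'(u)=b(u)+z(u)$. Also put $\beta_v=d(v)/\{2(1-v)\}$ for $0\le v<1$. As $h$ has one-sided derivatives at 1, $\beta_v$ extends continuously to $v=1$.

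**Lemma 2.** Let $R$ be concave and TPP-asymmetric, and let $0<v\le1$. Then $b\ge\max(\beta_v,-z/2)$ almost everywhere on $(0,v)$, and
$$J_\psi\ge\int_0^vB(z,b)\,du+(1-v)B(-2\beta_v,\beta_v).\tag{5}$$

*Proof.* By concavity, $b$ is nonincreasing and $h'(u)\ge h'(2-u)$ for $u<1$. The latter says that $b\ge-z/2$. Hence, for $u<v<1$,
$$b(u)\ge\frac1{1-v}\int_v^1b\ge\frac{-1}{2(1-v)}\int_v^1z=\beta_v\ge0 .$$
The case $v=1$ follows by continuity. In particular, $b\ge z_-/2$ almost everywhere on $(0,1)$.

If $\psi$ is an odd monomial, then
$$J_\psi=\int_0^1\{\psi(b+z)-\psi(b)\}\,du=\int_0^1B(z,b)\,du+\int_0^1\psi'(b)\,d'\,du .$$
The last integral is nonnegative by integration by parts, since $\psi'(b)$ is bounded and nonincreasing, $d\ge0$, and $d(0)=d(1)=0$. By Lemma 1(i) and (4), we may sum over monomials by monotone convergence. Thus $J_\psi\ge\int_0^1B(z,b)\,du$ for every admissible $\psi$.

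Finally, (4) and Jensen's inequality give $\int_v^1B(z,b)\,du\ge\int_v^1B_0(z_-/2)\,du\ge(1-v)B_0(\beta_v)$. $\square$

The function $B$ is not convex in $z$, but it has the supporting lines that we need. For $0<\beta<\sigma$, let $\tau=\tau(\beta)\in(0,\beta)$ solve
$$(\tau+\beta)\psi'(\tau)=\psi(\tau)+\psi(\beta).\tag{6}$$
The left side minus the right side increases strictly in $\tau$, is negative at $0$ and is positive at $\beta$. So $\tau$ exists, is unique and is continuous in $\beta$.

**Lemma 3.** Let $\tau\le r<\sigma$ and $\Lambda=\psi'(r)-\psi'(\beta)$. If $b\ge\max(\beta,-z/2)$, then
$$B(z,b)\ge B(r-\beta,\beta)+\Lambda\{z-(r-\beta)\}.\tag{7}$$
When $r=\tau$, the right side equals $B(-2\beta,\beta)+\Lambda(z+2\beta)$.

*Proof.* The function $\psi(s)-s\psi'(\tau)$ increases on $[-\beta,-\tau]$, decreases on $[-\tau,\tau]$ and increases on $[\tau,\sigma)$. By (6), it takes the same value at $-\beta$ and $\tau$. This proves the last assertion, and shows that $\tau$ minimizes the function over $[-\beta,\sigma)$.

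Since $\psi'(r)\ge\psi'(\tau)$, the function $\psi(s)-s\psi'(r)$ is then no smaller on $[-\beta,\tau]$ than at $\tau$. It is convex on $[\tau,\sigma)$ and stationary at $r$. So $r$ minimizes it over $[-\beta,\sigma)$. If $z\ge-2\beta$, take $s=\beta+z$ and use $B(z,b)\ge B(z,\beta)$ to get (7).

If $z=-2y$ with $y>\beta$, then $B(z,b)-\Lambda z\ge B_0(y)+2\Lambda y$ by (4). This expression is nondecreasing in $y\ge\beta$, because
$$y\psi''(y)\ge\beta\psi''(\beta)\ge\psi'(\beta)-\psi'(\tau)\ge-\Lambda .$$
The claim therefore reduces to the case $(z,b)=(-2\beta,\beta)$, which has been proved. $\square$

**Definition 2.** For $0<\beta<\sigma$ and $\tau<c<\sigma$, define $p:[0,1]\to[\tau,c]$, $\bar p$ and $\alpha$ by
$$\psi'(p(\theta))=(1-\theta)\psi'(c)+\theta\psi'(\tau),\qquad \bar p=\int_0^1p\,d\theta,\qquad \alpha=\frac{2\beta}{\bar p+\beta}.$$
The pair $(\beta,c)$ is *feasible* if $\alpha\le1$. For a feasible pair, let $h_{\beta,c}$ vanish at $0$ and have derivative $p(u/\alpha)$ on $(0,\alpha)$ and $-\beta$ on $(\alpha,2)$. Put $d_{\beta,c}(u)=h_{\beta,c}(u)-\beta u$ and
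$$A(\beta,c)=\int_0^1d_{\beta,c}\,du,\qquad J(\beta,c)=\alpha\int_0^1\psi(p)\,d\theta-(2-\alpha)\psi(\beta).\quad\square$$

The function $h_{\beta,c}$ is concave and vanishes at $2$. Its gap is $d_{\beta,c}$, which is concave, positive on $(0,1)$, at most $2\beta(1-u)$, and equal to $2\beta(1-u)$ on $[\alpha,1]$. When $c<1$, it is thus the profile of a concave TPP-asymmetric curve with finite divergences, area $A(\beta,c)$ and $J_\psi=J(\beta,c)$.

The mean $\bar p$ is continuous in $(\beta,c)$ and increases strictly from $\tau$ to $\sigma$ with $c$. Hence feasibility means $c\ge c_1(\beta)$, where $c_1$ is continuous and $\alpha=1$ at $c=c_1(\beta)$.

**Lemma 4.** Let $R$ be concave and TPP-asymmetric. Then $0<A<3-2\sqrt2$, and some feasible pair satisfies $A(\beta,c)=A$ and $J(\beta,c)\le J_\psi$.

*Proof.* Let $v$ maximize $\beta_v$ over $[0,1]$, and call the maximum $\gamma$. Then $v>0$, and $0<\gamma<1$ by Lemma 2. Put $(\tilde z,\tilde b)=(z,b)$ on $(0,v)$ and $(\tilde z,\tilde b)=(-2\gamma,\gamma)$ on $(v,1)$. The function $\tilde d(u)=\int_0^u\tilde z$ equals $d$ on $[0,v]$ and $2\gamma(1-u)$ on $[v,1]$. By the choice of $v$ and Lemma 2,
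$$d\le\tilde d\le2\gamma(1-u),\qquad \tilde b\ge\max(\gamma,-\tilde z/2),\qquad J_\psi\ge\int_0^1B(\tilde z,\tilde b)\,du .$$
Also $\tilde z<1-\tilde b\le1-\gamma$ almost everywhere, so
$$0<A<\int_0^1\min\{(1-\gamma)u,\,2\gamma(1-u)\}\,du=\frac{\gamma(1-\gamma)}{1+\gamma}\le3-2\sqrt2 .\tag{8}$$

Consider the path of feasible pairs that follows $(\beta,c_1(\beta))$ for $0<\beta\le\gamma$, and then $(\gamma,c)$ for $c_1(\gamma)\le c<\sigma$. At its start, $A(\beta,c)\le\beta\to0$. At its end, $p(\theta)\uparrow\sigma$ for each $\theta<1$, so $A(\gamma,c)$ tends to $\gamma(1-\gamma)/(1+\gamma)$ if $\sigma=1$, and to $\gamma$ if $\sigma=\infty$. By (8) and continuity, $A(\beta,c)=A$ somewhere on the path.

For this pair, $\beta\le\gamma$, and either $\alpha=1$ or $\beta=\gamma$. In both cases $d\le d_{\beta,c}$ on $[\alpha,1]$. As the areas are equal,
$$\int_0^\alpha\tilde d\,du\ge\int_0^\alpha d\,du\ge\int_0^\alpha d_{\beta,c}\,du .\tag{9}$$

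Apply Lemma 3 to $(\tilde z(u),\tilde b(u))$, with $r=p(u/\alpha)$ for $u<\alpha$ and $r=\tau$ for $u>\alpha$. The multiplier is
$$\Lambda(u)=\psi'(\tau)-\psi'(\beta)+\lambda(\alpha-u)_+,\qquad \lambda=\{\psi'(c)-\psi'(\tau)\}/\alpha>0 .$$
Integrating over $u$, and then integrating by parts, we get
$$J_\psi\ge\int_0^1B(d'_{\beta,c},\beta)\,du+\int_0^1\Lambda\,(\tilde d-d_{\beta,c})'\,du=J(\beta,c)+\lambda\int_0^\alpha(\tilde d-d_{\beta,c})\,du .$$
The result follows from (9). $\square$

For the cubic, the remaining minimization is explicit. Define
$$N_1(C)=5C^4+16C^3-18C^2-92C-46,\qquad N_2(C)=3C^4+3C^3-17C^2-17C-17,$$
$$q(C)=C^5-5C^4-14C^3+26C^2+50C+50,\qquad \rho(C)=\frac{25\,(C+2)^{10}N_2(C)}{3\,N_1(C)^3}.$$
Let $C_0=6.334\ldots$ be the largest real root of $q$, and put
$$\kappa=\rho(C_0)=51.688\ldots$$

**Lemma 5.** For $\psi(s)=\frac23s^3$, the minimum of $J(\beta,c)/A(\beta,c)^3$ over feasible pairs is $\kappa$.

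*Proof.* Equation (6) gives $\tau=\beta/2$. With $C=c/\tau$ we have $p(\theta)=\tau\{C^2-\theta(C^2-1)\}^{1/2}$, and so
$$\frac{\bar p}{\tau}=\frac{2(C^2+C+1)}{3(C+1)},\qquad \int_0^1\frac{\theta p}{\tau}\,d\theta=\frac{2(2C^3+4C^2+6C+3)}{15(C+1)^2},\qquad \int_0^1\frac{p^3}{\tau^3}\,d\theta=\frac{2(C^5-1)}{5(C^2-1)} .$$
Thus $\alpha=6(C+1)/(C+2)^2$, and feasibility means $C\ge1+\sqrt3$. Integration by parts gives $A(\beta,c)=\beta-\alpha^2\int_0^1\theta(p+\beta)\,d\theta$. Substituting,
$$A(\beta,c)=\frac{2\tau N_1(C)}{5(C+2)^4},\qquad J(\beta,c)=\frac{8\tau^3N_2(C)}{15(C+2)^2}.$$
The ratio is therefore $\rho(C)$. Both $N_1$ and $N_2$ are positive for $C\ge2.7$.

Put $T=C(2C^2+11C+17)$. Direct expansion shows that
$$(C+2)N_1'-4N_1=12T,\qquad (C+2)N_2'-2N_2=3(C-1)T,\qquad (C-1)N_1-12N_2=5q .$$
Hence $\rho'/\rho=15\,Tq/\{(C+2)N_1N_2\}$. By Descartes' rule, $q$ has at most two positive roots. Since $q(2)>0>q(2.7)$ and $q(6)<0<q(7)$, its only sign change on $[1+\sqrt3,\infty)$ is from negative to positive at $C_0$. $\square$

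We can now state the main result. For $\nu>1/2$ and $0<A<3-2\sqrt2$, take $\psi=\psi_\nu$ in Definition 2 and put
$$\Phi_\nu(A)=\inf\{J(\beta,c):(\beta,c)\text{ feasible},\ A(\beta,c)=A\}.\tag{10}$$
The set is not empty, as the path in the proof of Lemma 4 with $\gamma=\sqrt2-1$ shows.

**Theorem 6.** Let $R$ be concave and TPP-asymmetric, with asymmetry area $A$, and let $\nu>1/2$.

(i) We have
$$I_\nu(f_1|f_2)\ge I_\nu(f_2|f_1)+\Phi_\nu(A).$$
For no $A\in(0,3-2\sqrt2)$ can $\Phi_\nu(A)$ be replaced by a larger number. If $\nu\ge1$, then for each such $A$ some profile $h_{\beta,c}$ gives equality.

(ii) $\Phi_\nu(A)\ge(2\nu-1)\kappa A^3$, and $\Phi_\nu(A)/A^3\to(2\nu-1)\kappa$ as $A\to0$. In particular,
$$I(f_1|f_2)\ge I(f_2|f_1)+\kappa A^3,\tag{11}$$
and $\kappa$ is the best possible constant.

(iii) If $0<v<1$ and $d(v)>0$, then, with $\beta=d(v)/\{2(1-v)\}$,
$$I_\nu(f_1|f_2)\ge I_\nu(f_2|f_1)+v\,\psi_\nu\Big(\frac{(2-v)\beta}{v}\Big)-(2-v)\psi_\nu(\beta).$$
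Equality holds for a binary test with the same gap at $v$.

For a concave TNP-asymmetric curve, the same statements hold with $f_1,f_2$ interchanged and $d$ replaced by $-d$.

*Proof.* By Lemma 1, $I_\nu(f_1|f_2)=I_\nu(f_2|f_1)+J_{\psi_\nu}$.

(i) Lemma 4 gives $J_{\psi_\nu}\ge\Phi_\nu(A)$. Each pair in (10) yields a concave TPP-asymmetric curve with area $A$ and finite divergences differing by $J(\beta,c)$. So the bound cannot be raised.

Let $\nu\ge1$ and take a minimizing sequence in (10). As in (8), $A\le\beta(1-\beta)/(1+\beta)$, so $\beta$ stays in a compact subset of $(0,1)$. Also $\alpha\ge\beta$. If $c\to1$ along a subsequence, then $p(\theta)\to1$ for $\theta<1$. Since $\psi_\nu(s)\ge\psi_1(s)\to\infty$ as $s\uparrow1$, Fatou's lemma would give $J(\beta,c)\to\infty$, which is impossible. The sequence thus lies in a compact set of feasible pairs, and the infimum is attained by continuity.

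(ii) By (3), $\psi_\nu''(s)\ge4(2\nu-1)s$ on $[0,1)$, and $4s$ is the second derivative of $\frac23s^3$. Since $g\ge0$, Lemmas 4 and 5 for the cubic give $J_{\psi_\nu}\ge(2\nu-1)\kappa A^3$ for every concave TPP-asymmetric curve. Applying this to the curves in (10) proves the lower bound on $\Phi_\nu$.

Let $h_0$ be a function $h_{\beta,c}$ that attains the minimum in Lemma 5, and let $A_0$ be its area. For small $\varepsilon>0$, $\varepsilon h_0$ is a concave TPP-asymmetric profile with area $\varepsilon A_0$. Since $\psi_\nu(s)=2s+\frac23(2\nu-1)s^3+O(s^5)$, part (i) gives
$$\Phi_\nu(\varepsilon A_0)\le\int_0^2\psi_\nu(\varepsilon h_0')\,du=(2\nu-1)\kappa(\varepsilon A_0)^3+O(\varepsilon^5).$$
This proves the limit.

(iii) Put $r=\beta+d(v)/v=(2-v)\beta/v$. By Lemma 2, $r$ is at most the mean of $h'$ on $(0,v)$, so $\tau<\beta<r<1$. Integrate (7) over $(0,v)$. The linear term vanishes, and (5) gives
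$$J_{\psi_\nu}\ge vB(r-\beta,\beta)+(1-v)B(-2\beta,\beta)=v\psi_\nu(r)-(2-v)\psi_\nu(\beta).$$
The profile with slope $r$ on $(0,v)$ and slope $-\beta$ on $(v,2)$ has gap $d(v)$ at $v$ and gives equality.

For the last statement, interchange signal and noise and reverse the sign of the score. This replaces $R$ by $R^*$. $\square$

By (11), the KLDs are strictly ordered unless both are infinite.

For $\nu=1$, the extremal curves are elementary. In terms of the slope $\ell$ of the *ROC* curve, $\psi_1'=1+(\ell+1/\ell)/2$. So $\ell+1/\ell$ is an affine function of $u$ along the curved part. Integrating with the help of (1) gives the arc
$$(\mathrm{FPP},\mathrm{TPP})=k\Big(\ln\frac{\ell_1}{\ell}+\frac1{\ell_1}-\frac1\ell,\ \ \ell_1-\ell-\ln\frac{\ell_1}{\ell}\Big),\qquad \ell_0\le\ell\le\ell_1,$$
where $\ell_0=\frac{1+\tau}{1-\tau}$, $\ell_1=\frac{1+c}{1-c}$ and $k=\alpha/(\ell_1+\ell_1^{-1}-\ell_0-\ell_0^{-1})$. The arc is followed by a corner and a straight segment to $(1,1)$.

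We turn to converses. Let $\mathcal F$ be the class of convex $\varphi\in C^2(0,\infty)$ with $\varphi(1)=0$ and $\ell^3\varphi''(\ell)\ge\varphi''(1/\ell)$ for all $\ell>1$.

**Theorem 7.** (i) A convex $\varphi\in C^2(0,\infty)$ with $\varphi(1)=0$ satisfies $D_\varphi(f_1|f_2)\ge D_\varphi(f_2|f_1)$ for every concave TPP-asymmetric curve if and only if $\varphi\in\mathcal F$. (ii) A concave curve satisfies this inequality for every $\varphi\in\mathcal F$ if and only if it is TPP-asymmetric or symmetric.

*Proof.* Both "if" statements follow from Lemma 1.

If $\varphi\notin\mathcal F$, then $\omega_\varphi<0$ on some interval $[s_0-\varepsilon,s_0+\varepsilon]\subset(0,1)$. Take the profile with slopes $s_0+\varepsilon$, $s_0-\varepsilon$ and $-s_0$ on $(0,\frac12)$, $(\frac12,1)$ and $(1,2)$. It is concave and TPP-asymmetric, and $g(s)=\frac12(\varepsilon-|s-s_0|)_+$. By (2), the inequality fails.

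If a concave curve has $d(v)<0$ for some $v$, then $g<0$ on an open interval, by Lemma 1(i) and continuity. Let $\varphi''$ be continuous, nonnegative and not identically zero, with compact support in the corresponding interval of values $\ell>1$. Then $\varphi\in\mathcal F$, both divergences are finite, and the inequality fails by (2). $\square$

The power divergences alone do not characterize TPP-asymmetry, as Section 4 will show. They do so after replication, under the conditions of the next theorem.

Let $Z=\ln(f_1/f_2)$, and let $P_i,E_i$ refer to sampling from $f_i$. Put $K(\theta)=\ln E_2e^{\theta Z}$ and $\zeta_\pm=\operatorname{ess\,sup}(\pm Z)$. Let $T_n$ be the sum of $Z$ over $n$ independent observations. The likelihood ratio of the score $T_n$ is $e^{T_n}$, so its *ROC* curve $R_n$ is concave.

Besides Cramér's theorem and Varadhan's lemma [5], we use the following theorem of Petrov [14]. Let $W,W_1,W_2,\dots$ be independent, identically distributed, bounded and non-lattice (not concentrated on an arithmetic progression), with cumulant generating function $k$. Then, uniformly for $x$ in compact subsets of $(EW,\operatorname{ess\,sup}W)$,
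$$P(W_1+\dots+W_n\ge nx)=\frac{e^{n\{k(\theta)-\theta x\}}}{\theta\sqrt{2\pi nk''(\theta)}}\,\{1+o(1)\},\qquad\text{where }k'(\theta)=x .\tag{12}$$

**Theorem 8.** Suppose that $Z$ is bounded and non-lattice, $K'(1/2)\ne0$ and $\zeta_+\ne\zeta_-$. Then the following are equivalent:

(i) $I_\nu(f_1|f_2)>I_\nu(f_2|f_1)$ for every $\nu>1/2$;

(ii) $R_n$ is TPP-asymmetric for all sufficiently large $n$;

(iii) $R_n$ is TPP-asymmetric for some $n$.

*Proof.* Write $I_{12}=I(f_1|f_2)=K'(1)$ and $I_{21}=I(f_2|f_1)=-K'(0)$. Statement (i) says that
$$K(\nu)<K(1-\nu)\ \ (\tfrac12<\nu<1),\qquad I_{12}>I_{21},\qquad K(\nu)>K(1-\nu)\ \ (\nu>1).\tag{13}$$
Replication multiplies $K$ by $n$, so (iii) implies (i) by Theorem 6. Clearly (ii) implies (iii).

Now assume (13). Letting $\nu\downarrow1/2$ and $\nu\to\infty$, and using the hypotheses, we get $K'(1/2)<0$ and $\zeta_+>\zeta_-$. Define the nondecreasing functions
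$$m_n(t)=E_2\min(e^{T_n},e^t),\qquad m_n^*(t)=e^tm_n(-t)=E_2\min(e^{T_n+t},1).$$
For the curve $R_n$, (1) gives $g(s)=(1-s)\{m_n^*(t)-m_n(t)\}$ with $e^t=(1+s)/(1-s)$. This curve is not symmetric, because its KLDs differ. By Lemma 1(i), it suffices to show, for large $n$, that
$$m_n(t)\le m_n^*(t)\quad\text{for all }t\ge0.\tag{14}$$
For $t\ge n\zeta_-$ this is immediate, since $m_n^*(t)=1$.

*Small $t/n$.* For $x$ near $0$, let $\theta(x)$ solve $K'(\theta)=x$. Since $K'(1/2)<0<K'(1)$, there is an $\varepsilon>0$ such that $\theta(x)$ stays in a compact subset of $(1/2,1)$ for $|x|\le\varepsilon$. Apply (12) to $Z$ under $P_2$, and to $-Z$ under $P_1$, whose cumulant generating function is $K(1-\cdot)$. Uniformly for $|x|\le\varepsilon$,
$$\frac{e^{nx}P_2(T_n\ge nx)}{P_1(T_n\le nx)}\to\frac{1-\theta(x)}{\theta(x)}<1 .$$
The locally Lipschitz function $e^{-t/2}m_n(t)$ has derivative $\frac12e^{-t/2}\{e^tP_2(T_n>t)-P_1(T_n\le t)\}$ almost everywhere. So it decreases on $[-n\varepsilon,n\varepsilon]$ for large $n$. Comparing its values at $t$ and $-t$ gives (14) on $[0,n\varepsilon]$.

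By compactness and monotonicity, it remains to find, for each $x\in[\varepsilon,\zeta_-]$, an $\eta>0$ such that
$$m_n(n(x+\eta))\le m_n^*(n(x-\eta))\quad\text{for all large }n.\tag{15}$$

*The case $x<I_{12}$.* By Cramér's theorem, Varadhan's lemma and the minimax theorem, $n^{-1}\ln m_n(ny)$ and $n^{-1}\ln m_n^*(ny)$ converge to the continuous functions
$$L(y)=\min_{0\le\theta\le1}\{K(\theta)+(1-\theta)y\},\qquad L^*(y)=\min_{0\le\theta\le1}\{K(\theta)+\theta y\}.$$
So (15) follows once $L(x)<L^*(x)$. Let $\theta$ attain $L^*(x)$.

- If $\theta=0$, then $L^*(x)=0>L(x)$, because $K'(1)>x$.
- If $0<\theta<1/2$, then $L(x)\le K(1-\theta)+\theta x<L^*(x)$ by (13).
- If $\theta=1/2$, then $L(x)<K(1/2)+x/2=L^*(x)$, because $K'(1/2)\ne x$.
- If $\theta>1/2$, then $L(x)\le K(\theta)+(1-\theta)x<L^*(x)$.

*The case $x\ge I_{12}$.* For every $\theta\ge0$,
$$1-m_n(t)\ge(1-e^{-1})P_1(T_n\ge t+1),\qquad 1-m_n^*(t)\le P_2(T_n\le-t)\le e^{nK(-\theta)-\theta t}.$$
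For $y<\zeta_+$, Cramér's theorem gives
$$n^{-1}\ln P_1(T_n\ge ny+1)\to M(y)=\min_{\theta\ge0}\{K(1+\theta)-\theta y\},$$
and $M$ is continuous there. As $x\le\zeta_-<\zeta_+$, (15) follows if $K(-\theta)-\theta x<M(x)$ for some $\theta>0$. If $M(x)$ is attained at a positive $\theta$, that value works by (13). Otherwise $M(x)=0$, and any small $\theta>0$ works because $x>I_{21}=-K'(0)$. $\square$

**4. Real-data example.** Hanley and McNeil [8] report five-point ratings of 109 computed tomography images. From "definitely normal" to "definitely abnormal", the counts are $(33,6,6,11,2)$ for the 58 normal subjects and $(3,2,2,11,33)$ for the 51 abnormal subjects. For illustration, we treat the observed proportions as the noise and signal distributions.

If only the top rating counts as positive, the curve is concave and TPP-asymmetric, with $A=0.148$. Inequality (11) guarantees a KLD difference of at least $0.167$. The KLDs are $1.542$ and $0.871$, and Theorem 6(iii), applied at the vertex, gives their difference exactly.

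The curve for the full scale is concave, but $d(0.682)\approx0.078$ and $d(0.913)\approx-0.011$. It is therefore neither TPP- nor TNP-asymmetric. Here $Z$ takes four values, $Z_j\approx-2.269,\,-0.970,\,0.129,\,2.932$, so $\zeta_+\neq\zeta_-$. Two of their differences are $\ln3$ and $\ln11$, so $Z$ is non-lattice. With $w_j=\{P_1(Z=Z_j)P_2(Z=Z_j)\}^{1/2}$, put
$$V(x)=\tfrac12\{e^{K(1/2+x)}-e^{K(1/2-x)}\}=\sum_jw_j\sinh(xZ_j).$$

The coefficients of this exponential sum, ordered by exponent, change sign five times. By Descartes' rule for exponential sums [6], $V$ has at most five real zeros, counted with multiplicity. Being odd, it has at most two positive ones. Since $V'(0)\approx-0.075$ and $V(x)\to\infty$ as $x\to\infty$, its zero at $x=1/2$ is simple and is the only positive zero.

Thus $K'(1/2)\neq0$ and (13) holds. All power divergences of order above $1/2$ are strictly ordered, although the curve is not TPP-asymmetric. By Theorem 8, the likelihood-ratio curve for $n$ independent ratings is TPP-asymmetric for all large $n$.

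**5. Final comments.** For a concave TPP-asymmetric curve, the area between the curve and its mirror image forces a definite difference between the KLDs, and Theorem 6 gives the least such difference. Conditions (P1) and (P2) are not needed, whereas curve (D) shows that concavity cannot simply be omitted. The bound describes the worst case, and a particular curve may exceed it by a wide margin, as curve (A) does.

The constant $\kappa$ is an explicit algebraic number. The function $\Phi_\nu$ is a minimization over two parameters subject to one constraint, and we have no closed form for it. Theorem 8 does not treat lattice or unbounded log-likelihood ratios, and it does not say how large $n$ must be.
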